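# Tightness of the Semidefinite Relaxation for Complex Zero Forcing Precoding under Arbitrary Per-Antenna Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study zero forcing (ZF) precoding for $K$ single-antenna users over a full row-rank channel. Wiesel, Eldar and Shamai proved that the semidefinite relaxation of the throughput problem is tight when the antenna powers are bounded from above. We remove the restriction to upper bounds. Over the complex field, any received powers and antenna powers attained by the relaxation are attained exactly by a ZF precoder, which is given by an explicit recursion. The relaxation is therefore tight for every function of the received powers and every constraint on the antenna powers, including lower bounds and equalities. Over the real field, tightness holds for every nondecreasing objective. The complex result extends to any number of antenna clusters, provided that each cluster has at most $K$ antennas or is constrained through at most $2K$ quadratic forms of its own signal. Neither number can be increased. We also show that, over the complex field and for smooth convex costs of the powers, every second order stationary point of the search over generalized inverses with positive received powers is globally optimal.**

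***Index Terms*— Zero forcing precoding, Generalized inverses, Semidefinite relaxation, Per-antenna constraints, Flat precoding, Spectral factorization.**

## I. Introduction

A multiuser transmitter with $N$ antennas has $N$ power amplifiers, and its precoder decides how the load is shared among them. The usual model places a ceiling on each load, but many systems require more. Amplifiers are inefficient at low output, which has motivated flat precoding, where each antenna power is kept in an interval [2]. Arrays that also serve as radars often run every antenna at exactly full power [3], [4]. Cooperating base stations may each have their own requirements on the radiated pattern. Such constraints are in general not convex in the precoder.

For ceilings, zero forcing (ZF) design is well understood. Wiesel, Eldar and Shamai [1] identified ZF precoders with scaled generalized inverses of the channel. They lifted the throughput problem to a convex program and proved that it always has a rank-one solution [1, Theorem 2]. Later work treated general weighted power budgets [5] and block diagonalization with a budget per base station [6]. Recently, convex nondecreasing functions of the antenna powers were minimized at a fixed effective channel [7], where it is noted that the variance of the powers is outside this class. The proof in [1] reduces the rank by discarding power that reaches no user. This step is not available when the powers are also bounded from below.

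The known results that allow equalities use additional beams. The relaxation in [4] is tight when dedicated radar waveforms are added to the $K$ data streams. Attiah and Yu [8] showed that $\lfloor\sqrt{K^2+d}\rfloor$ beams suffice when the sensing metric involves $d$ quadratic terms, in the spirit of the general rank bounds in [9], [10]. With one term per antenna, this guarantees $K$ beams only for $N$ up to about $2K$. Tang and Toh [11] derived rank bounds for semidefinite programs with sparse plus low-rank data by converting them to chordal programs. Arguments of this type give $K+1$ beams for per-antenna constraints, and $K+b$ for constraints on blocks of $b$ antennas. These bounds do not depend on $N$, but they do not give tightness, because a precoder has only $K$ columns.

We show that $K$ beams are enough. Over the complex field, the relaxation of [1] describes exactly which received powers and antenna powers are jointly attainable by ZF. Over the real field, the antenna powers can be kept exactly while no received power decreases. Either statement contains the tightness result of [1]. For complex arrays divided into clusters, we replace the total number $d$ of quadratic terms in the rank bound by the largest number in a single cluster, and we show that the resulting bound is the best possible. We borrow the use of partial sums from the chordal approach. The additional ingredient is a skew-Hermitian freedom in each partial sum, which removes the extra beams.

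The relaxation can also be bypassed. General guarantees for low-rank factorizations of semidefinite programs require a number of columns that grows with the number of constraints [12], [13]. We prove that for complex ZF with a smooth convex cost of the powers, the natural $K$-column parametrization has no spurious second order stationary points with positive received powers.

Section II formulates the problem, and Section III recalls two factorization results. Per-antenna constraints are treated in Section IV and per-cluster constraints in Section V. Section VI works out an example.

We write $\mathbb F$ for $\mathbb R$ or $\mathbb C$, and $i$ for the imaginary unit. The conjugate transpose is $(\cdot)^H$ and the pseudo-inverse is $(\cdot)^\dagger$. Over $\mathbb R$, Hermitian and unitary mean symmetric and orthogonal. Vector inequalities and square roots are elementwise, $\mathbf 1$ is the all-ones vector, and $\succeq$ is the semidefinite order. For a set $S$ of antennas, $\mathbf H_S$ contains the corresponding columns of the channel and $\mathbf T_S$ the corresponding rows of a precoder.

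## II. Problem formulation

The users receive $\mathbf{HTs}$ in unit variance noise, where $\mathbf s$ contains $K$ uncorrelated unit power symbols and $\mathbf T\in\mathbb F^{N\times K}$. The channel $\mathbf H\in\mathbb F^{K\times N}$ has rows $\mathbf h_k^H$ and columns $\mathbf g_n$. It has rank $K$ unless stated otherwise. A ZF precoder with received powers $\mathbf q\ge\mathbf 0$ satisfies

$$\mathbf{HT}=\mathrm{diag}\{\sqrt{\mathbf q}\}.\tag{1}$$

If $q_k=0$, the $k$th column may be any null vector of $\mathbf H$. If $\mathbf q>\mathbf 0$, the solutions of (1) are the scaled generalized inverses

$$\mathbf T=(\mathbf H^\dagger+\mathbf P_\perp\mathbf U)\,\mathrm{diag}\{\sqrt{\mathbf q}\},\qquad \mathbf P_\perp=\mathbf I-\mathbf H^\dagger\mathbf H.\tag{2}$$

The transmit covariance is constrained through a vector $\mathbf a(\mathbf R)$ of real *measurements* $\mathrm{Tr}\{\mathbf A_j\mathbf R\}$, where the $\mathbf A_j$ are Hermitian. The main example is the vector $\mathbf p(\mathbf R)$ of diagonal entries, that is, the antenna powers. Given a function $f$ and a set $\mathcal A$, the design problem is

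$$\begin{array}{ll}\max_{\mathbf T,\mathbf q}& f(\mathbf q)\\ \text{s.t.}&\mathbf{HT}=\mathrm{diag}\{\sqrt{\mathbf q}\};\\ &\mathbf a(\mathbf{TT}^H)\in\mathcal A.\end{array}\tag{3}$$

Fairness is $f=\min_kq_k$ and throughput is $f=\sum_k\log(1+q_k)$. The setting of [1] is $\mathbf a=\mathbf p$ with $\mathcal A=\{\mathbf p\le (P/N)\mathbf 1\}$.

Following [1], we replace the outer product of the $k$th column of $\mathbf T$ by a matrix $\mathbf T_k$ of any rank:

$$\begin{array}{ll}\max_{\mathbf T_k\succeq\mathbf 0,\ \mathbf q}& f(\mathbf q)\\ \text{s.t.}&\mathbf h_k^H\mathbf T_k\mathbf h_k=q_k,\quad \mathbf h_j^H\mathbf T_k\mathbf h_j=0,\quad j\ne k;\\ &\mathbf a(\sum_k\mathbf T_k)\in\mathcal A.\end{array}\tag{4}$$

This program is convex when $f$ is concave and $\mathcal A$ is convex. We call it *tight* if (3) and (4) have the same supremum, and (3) attains it whenever (4) does.

As in [4], the relaxation can be written in terms of $\mathbf R=\sum_k\mathbf T_k$ alone. The pairs of received powers and measurements that it attains form the convex set

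$$\mathcal S=\{(\mathbf q,\mathbf a(\mathbf R)):\ \mathbf R\succeq\mathbf 0,\ \mathbf{HRH}^H=\mathrm{diag}\{\mathbf q\}\}.\tag{5}$$

We verify this in the next section. Let $\mathcal Z\subseteq\mathcal S$ be the set of pairs $(\mathbf q,\mathbf a(\mathbf{TT}^H))$ attained by precoders satisfying (1). If $\mathcal Z=\mathcal S$, then (4) is tight for all $f$ and $\mathcal A$.

## III. Gram matrices and spectral factorization

We use two classical facts. The first follows from the polar decomposition.

*Lemma 1:* If $\mathbf X$ and $\mathbf Y$ are matrices over $\mathbb F$ of the same size and $\mathbf{XX}^H=\mathbf{YY}^H$, then $\mathbf Y=\mathbf{XO}$ for a unitary $\mathbf O$ over $\mathbb F$.

For example, let $\mathbf R=\mathbf{WW}^H$ be as in (5), with $\mathbf W$ square. Applying the lemma to $\mathbf{HW}$ and $[\mathrm{diag}\{\sqrt{\mathbf q}\},\mathbf 0]$ gives

$$\mathbf R=\mathbf{TT}^H+\mathbf{ZZ}^H,\qquad \mathbf{HT}=\mathrm{diag}\{\sqrt{\mathbf q}\},\qquad\mathbf{HZ}=\mathbf 0.\tag{6}$$

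If $\mathbf t_k$ are the columns of $\mathbf T$, then $\mathbf T_k=\mathbf t_k\mathbf t_k^H+\mathbf{ZZ}^H/K$ satisfy the ZF constraints of (4) and sum to $\mathbf R$. Conversely, those constraints force $\mathbf{HT}_k\mathbf H^H$ to vanish outside its $(k,k)$ entry. This proves (5). The term $\mathbf{ZZ}^H$ is the power that reaches no user, and our task is to move it into the $K$ data streams.

The second fact is the matrix Fejér–Riesz theorem on the real line.

*Lemma 2 (see [14]):* Let $\mathbf M(t)$ be a complex $K\times K$ matrix polynomial that is Hermitian positive semidefinite for all real $t$. Then $\mathbf M(t)=\mathbf Q(t)\mathbf Q(t)^H$ for all real $t$, where $\mathbf Q$ is a complex $K\times K$ matrix polynomial.

Since $\mathrm{Tr}\{\mathbf M(t)\}=\|\mathbf Q(t)\|_F^2$, the degree of $\mathbf Q$ is at most one when that of $\mathbf M$ is at most two.

## IV. Per-antenna power constraints

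In this section $\mathbf a=\mathbf p$, and $\mathcal A$ is an arbitrary set of power profiles.

### A. Tightness

The following is our main result.

*Theorem 1:* Let $\mathbf H\in\mathbb F^{K\times N}$ have rank $K$, and let $(\mathbf q,\mathbf p)\in\mathcal S$.

1. If $\mathbb F=\mathbb C$, then $(\mathbf q,\mathbf p)\in\mathcal Z$. Hence (4) is tight for every $f$ and every $\mathcal A$.
2. If $\mathbb F=\mathbb R$, then $(\mathbf q+\delta\mathbf 1,\mathbf p)\in\mathcal Z$ for some $\delta\ge0$. Hence (4) is tight for every nondecreasing $f$ and every $\mathcal A$.
3. In either field, suppose that every $K$ columns of $\mathbf H$ are linearly independent, and that $f(\mathbf q'+\delta\mathbf 1)>f(\mathbf q')$ for all $\mathbf q'\ge\mathbf 0$ and $\delta>0$. Then every optimal solution of (4) consists of matrices of rank at most one.

*Proof:* See Appendix I. ∎

The shift $\delta$ is needed over $\mathbb R$. For $\mathbf H=[1,1]$, the choice $\mathbf R=\mathbf I$ gives $q=2$, whereas a real precoder with unit antenna powers gives $q=0$ or $q=4$. Part 3 applies to fairness and throughput for almost every channel. It agrees with the observation in [1] that solvers usually return rank-one solutions, and with the structure found for ceilings in [6].

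The theorem rests on the following construction, which builds the precoder one antenna at a time.

*Lemma 3:* Let $\mathbf H\in\mathbb F^{K\times N}$ have any rank $\rho$, and let $\mathbf R\succeq\mathbf 0$ be over $\mathbb F$. Let $r\ge\max\{\rho,1\}$ if $\mathbb F=\mathbb C$, and $r\ge\rho+1$ if $\mathbb F=\mathbb R$. There is $\mathbf T\in\mathbb F^{N\times r}$ such that

$$\mathbf p(\mathbf{TT}^H)=\mathbf p(\mathbf R),\qquad\mathbf{HTT}^H\mathbf H^H=\mathbf{HRH}^H.$$

*Proof:* Write $\mathbf R=\mathbf{WW}^H$, where $\mathbf W$ has rows $\mathbf w_n^H$, so that $p_n=\|\mathbf w_n\|^2$. Define

$$\mathbf X_n=\sum_{m\le n}\mathbf g_m\mathbf w_m^H,\qquad\mathbf G_n=\mathbf X_n\mathbf X_n^H,\qquad\mathbf c_n=\mathbf X_{n-1}\mathbf w_n=\sum_{m<n}\mathbf g_m[\mathbf R]_{m,n}.$$

Then $\mathbf G_0=\mathbf 0$, $\mathbf G_N=\mathbf{HRH}^H$, and

$$\mathbf G_n=\mathbf G_{n-1}+\mathbf c_n\mathbf g_n^H+\mathbf g_n\mathbf c_n^H+p_n\mathbf g_n\mathbf g_n^H.\tag{7}$$

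We choose the rows $\mathbf b_n^H$ of $\mathbf T$ so that $\|\mathbf b_n\|^2=p_n$ and $\mathbf Y_n=\sum_{m\le n}\mathbf g_m\mathbf b_m^H$ satisfies $\mathbf Y_n\mathbf Y_n^H=\mathbf G_n$.

Suppose this has been done up to $n-1$, and put $\mathbf Y=\mathbf Y_{n-1}$. If $\mathbf g_n=\mathbf 0$, any $\mathbf b_n$ of the right norm will do. Otherwise let $\mathbf u=\mathbf Y^\dagger\mathbf c_n$. The matrices $\mathbf Y$ and $\mathbf X_{n-1}$ have the same Gram matrix $\mathbf G_{n-1}$, and hence the same range. Therefore $\mathbf{Yu}=\mathbf c_n$ and

$$\|\mathbf u\|^2=\mathbf c_n^H\mathbf G_{n-1}^\dagger\mathbf c_n=\|\mathbf X_{n-1}^\dagger\mathbf X_{n-1}\mathbf w_n\|^2\le p_n.$$

If $\mathbf Y$ has a unit null vector $\mathbf v$, then $\mathbf v$ is orthogonal to $\mathbf u$, and we take

$$\mathbf b_n=\mathbf u+\sqrt{p_n-\|\mathbf u\|^2}\,\mathbf v.\tag{8}$$

If not, $\mathbf Y$ has rank $r$. Its range lies in that of $\mathbf H$, so $\mathbb F=\mathbb C$, $r=\rho$, and the two ranges are equal. Thus $\mathbf d=\mathbf Y^\dagger\mathbf g_n$ is nonzero and $\mathbf{Yd}=\mathbf g_n$. We take

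$$\mathbf b_n=\mathbf u+i\tau\mathbf d,\tag{9}$$

where $\tau$ is a real root of $\|\mathbf u+i\tau\mathbf d\|^2=p_n$. A root exists because the left side is at most $p_n$ at $\tau=0$ and is unbounded.

In both cases $\mathbf{Yb}_n=\mathbf c_n+i\tau\mathbf g_n$, with $\tau=0$ in (8). On expanding $\mathbf Y_n\mathbf Y_n^H$, the terms $\pm i\tau\mathbf g_n\mathbf g_n^H$ cancel, and we obtain (7). ∎

The real case of the lemma is the chordal bound mentioned in Section I. Step (9) saves the last column. With $r=K$, the recursion takes $O(N^2K+NK^3)$ arithmetic operations, and no further optimization is needed over $\mathbb C$.

### B. Local search

We next optimize (2) directly. Let $\varphi(\mathbf q,\mathbf p)$ be a cost, and define

$$\psi(\mathbf q,\mathbf U)=\varphi\big(\mathbf q,\mathbf p(\mathbf{TT}^H)\big),\qquad\mathbf T\text{ as in (2)}.\tag{10}$$

Examples are the variance of the antenna powers, and the negative throughput plus a multiple of $\|\mathbf p-\mathbf p_0\|^2$. In general $\psi$ is not convex, even for fixed $\mathbf q$.

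*Theorem 2:* Let $\mathbb F=\mathbb C$, let $\mathbf H$ have rank $K$, and let $\varphi$ be convex and twice continuously differentiable on $\{\mathbf q>\mathbf 0\}\times\mathbb R^N$. Consider a point $(\mathbf q,\mathbf U)$ with $\mathbf q>\mathbf 0$ at which $\psi$ has zero gradient and a positive semidefinite Hessian in real coordinates. This point minimizes $\psi$ over all $\mathbf q>\mathbf 0$ and $\mathbf U$. The same holds when $\mathbf q>\mathbf 0$ is fixed and only $\mathbf U$ varies.

*Proof:* See Appendix II. ∎

In particular, if some generalized inverse has prescribed row norms, then every local minimum of the squared error in the antenna powers has zero error.

## V. Per-cluster constraints

From now on $\mathbb F=\mathbb C$. The antennas are divided into $L$ clusters, such as panels or base stations. Cluster $\ell$ has $N_\ell$ antennas, channel $\mathbf H_\ell$, and covariance $\mathbf R_\ell$, which is a diagonal block of $\mathbf R$. It has $m_\ell$ measurements $\mathrm{Tr}\{\mathbf A_{\ell,j}\mathbf R_\ell\}$, with arbitrary Hermitian $\mathbf A_{\ell,j}$. The set $\mathcal A$ may couple the measurements of different clusters in any way.

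### A. Tightness

*Theorem 3:* Let $\mathbf H\in\mathbb C^{K\times N}$ be arbitrary, and let

$$r=\max\Big\{K,\ \max_\ell\min\big\{N_\ell,\ \lfloor\sqrt{K^2+m_\ell}\rfloor\big\}\Big\}.\tag{11}$$

For every $\mathbf R\succeq\mathbf 0$ there is $\mathbf T\in\mathbb C^{N\times r}$ with $\mathbf a(\mathbf{TT}^H)=\mathbf a(\mathbf R)$ and $\mathbf{HTT}^H\mathbf H^H=\mathbf{HRH}^H$. In particular, if

$$\text{every cluster has }N_\ell\le K\text{ or }m_\ell\le2K,\tag{12}$$

then $\mathcal Z=\mathcal S$, and (4) is tight for every $f$ and $\mathcal A$.

*Proof:* We first treat each cluster separately. We need an $N_\ell\times r$ matrix $\mathbf V_\ell$ such that $\mathbf V_\ell\mathbf V_\ell^H$ has the same measurements as $\mathbf R_\ell$, and

$$\mathbf H_\ell\mathbf V_\ell\mathbf V_\ell^H\mathbf H_\ell^H=\mathbf H_\ell\mathbf R_\ell\mathbf H_\ell^H.\tag{13}$$

If $N_\ell\le r$, we pad $\mathbf R_\ell^{1/2}$ with zero columns. Otherwise $r\ge\lfloor\sqrt{K^2+m_\ell}\rfloor$, and we use the standard reduction of [9], [10]. Write $\mathbf R_\ell=\mathbf{VV}^H$, where $\mathbf V$ has $s$ independent columns. If $s^2>K^2+m_\ell$, there is a nonzero Hermitian $\boldsymbol\Delta$ such that $\mathbf V\boldsymbol\Delta\mathbf V^H$ has zero measurements and $\mathbf H_\ell\mathbf V\boldsymbol\Delta\mathbf V^H\mathbf H_\ell^H=\mathbf 0$. Divide $\boldsymbol\Delta$ by an eigenvalue of largest modulus. Then $\mathbf V(\mathbf I-\boldsymbol\Delta)\mathbf V^H\succeq\mathbf 0$ has smaller rank and preserves all the required quantities. Repeating this step and padding gives $\mathbf V_\ell$.

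We now join the clusters. The row blocks of $\mathbf T$ will be $\mathbf V_\ell\mathbf O_\ell$ with unitary $\mathbf O_\ell$, so the measurements are preserved. Write $\mathbf R=\mathbf{WW}^H$ with row blocks $\mathbf W_\ell$, and put

$$\mathbf X_\ell=\sum_{j\le\ell}\mathbf H_j\mathbf W_j,\qquad\mathbf Y_\ell=\sum_{j\le\ell}\mathbf H_j\mathbf V_j\mathbf O_j.$$

Assume that $\mathbf Y_{\ell-1}\mathbf Y_{\ell-1}^H=\mathbf X_{\ell-1}\mathbf X_{\ell-1}^H$, which is trivial for $\ell=1$. By Lemma 2, there are $K\times K$ matrices $\mathbf Q_0,\mathbf Q_1$ such that for all real $t$

$$(\mathbf X_{\ell-1}+t\mathbf H_\ell\mathbf W_\ell)(\mathbf X_{\ell-1}+t\mathbf H_\ell\mathbf W_\ell)^H=(\mathbf Q_0+t\mathbf Q_1)(\mathbf Q_0+t\mathbf Q_1)^H.\tag{14}$$

Pad both to $r$ columns. The constant term of (14) and Lemma 1 give $\mathbf Y_{\ell-1}=\mathbf Q_0\mathbf O$ for a unitary $\mathbf O$. The quadratic term, (13) and Lemma 1 give a unitary $\mathbf O_\ell$ with $\mathbf H_\ell\mathbf V_\ell\mathbf O_\ell=\mathbf Q_1\mathbf O$. Thus $\mathbf Y_\ell=(\mathbf Q_0+\mathbf Q_1)\mathbf O$, and (14) at $t=1$ shows that $\mathbf Y_\ell\mathbf Y_\ell^H=\mathbf X_\ell\mathbf X_\ell^H$. The case $\ell=L$ is the first claim.

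Under (12) we have $r=K$. If $\mathbf{HRH}^H=\mathrm{diag}\{\mathbf q\}$, a final use of Lemma 1 rotates $\mathbf T$ so that (1) holds. ∎

For a single cluster, (11) is essentially the bound of [8]. The new point is that the bounds of different clusters combine by taking their maximum. For example, the entire covariance of every panel of at most $K$ antennas may be prescribed, however many panels there are.

### B. Sharpness

The value (11) cannot be lowered for any choice of the dimensions with $K\le N$. If $r=K$, take $\mathbf R=\mathbf I$ and any channel of rank $K$. If $r>K$, select a cluster attaining the maximum. Let its channel be $[\mathbf I,\mathbf 0]$, and let the other channels be zero. Measure the $r^2-K^2\le m_\ell$ real parameters of the leading $r\times r$ block of $\mathbf R_\ell$ that lie outside its leading $K\times K$ block. Any covariance matching $\mathbf R=\mathbf I$ then contains an $r\times r$ identity block.

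Violating (12) can also destroy tightness for the usual objectives.

*Proposition 1:* For every $K$, there is a single cluster with $K+1$ antennas and $2K+1$ equality constraints for which every $\mathbf q\ge\mathbf 0$ is feasible in (4), while every feasible ZF precoder has $\min_kq_k=0$.

*Proof:* Let $\mathbf H$ have orthonormal rows and a unit null vector $\mathbf z$. Impose $\mathbf{Rz}=\mathbf z$. In an orthonormal basis containing $\mathbf z$, this fixes one real and $K$ complex entries. The matrix $\mathbf{zz}^H+\mathbf H^H\mathrm{diag}\{\mathbf q\}\mathbf H$ is feasible for every $\mathbf q\ge\mathbf 0$. For a feasible precoder, $\mathbf z=\mathbf{Tu}$ with $\mathbf u=\mathbf T^H\mathbf z\ne\mathbf 0$. Hence $\mathrm{diag}\{\sqrt{\mathbf q}\}\mathbf u=\mathbf{Hz}=\mathbf 0$, and some $q_k$ is zero. ∎

For constraints on individual entries of the covariance, we obtain a complete answer.

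*Proposition 2:* Let $\Gamma$ be a graph on the $N\ge K$ antennas. Let the measurements be the antenna powers and the real and imaginary parts of $[\mathbf R]_{m,n}$ on the edges of $\Gamma$. Then $\mathcal Z=\mathcal S$ for all complex channels of rank $K$ if and only if every connected component of $\Gamma$ has at most $K$ vertices. If a component is larger, then for some channel and $\mathcal A=\{\mathbf a(\mathbf I)\}$ the relaxation is tight for neither fairness nor throughput.

*Proof:* See Appendix III. ∎

### C. Precoding with interference

The ZF condition was used only in the last rotation in the proof of Theorem 3. Under (12), every $K\times K$ matrix $\mathbf B$ with $\mathbf{BB}^H=\mathbf{HRH}^H$ can be realized as $\mathbf{HT}$ with the same measurements as $\mathbf R$. This extends the result to general linear precoding.

*Corollary 1:* Let $\mathbf H\in\mathbb C^{K\times N}$ be arbitrary, and assume (12). Let $\mathbf T_0,\dots,\mathbf T_K\succeq\mathbf 0$ have sum $\mathbf R$, where $\mathbf T_0$ represents auxiliary signals that the users treat as noise. Put $\mathbf G=\mathbf{HRH}^H$ and $\sigma_k=\mathbf h_k^H\mathbf T_k\mathbf h_k$. There is an $N\times K$ precoder with measurements $\mathbf a(\mathbf R)$ for which every user $k$ has a signal-to-interference-plus-noise ratio of at least $\sigma_k/([\mathbf G]_{k,k}-\sigma_k+1)$.

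*Proof:* As in [4], put $\mathbf t_k=\mathbf T_k\mathbf h_k/\sqrt{\sigma_k}$, or $\mathbf t_k=\mathbf 0$ if $\sigma_k=0$. By Cauchy–Schwarz, $\mathbf t_k\mathbf t_k^H\preceq\mathbf T_k$. Hence the compact set of $K\times K$ matrices with $\mathbf{BB}^H\preceq\mathbf G$ and $|[\mathbf B]_{k,k}|^2\ge\sigma_k$ for all $k$ contains $\mathbf H[\mathbf t_1,\dots,\mathbf t_K]$. Choose $\mathbf B$ in this set to maximize $\sum_k|[\mathbf B]_{k,k}|^2$.

Suppose that $\mathbf G-\mathbf{BB}^H\succeq\mathbf{zz}^H$ with some $z_k\ne0$. Let $\mathbf b$ be the $k$th column of $\mathbf B$, with $k$th entry $\beta$, and replace it by

$$\mathbf b'=\frac{\bar\beta\,\mathbf b+\bar z_k\mathbf z}{\sqrt{|\beta|^2+|z_k|^2}}.$$

Then $\mathbf b'\mathbf b'^H\preceq\mathbf{bb}^H+\mathbf{zz}^H$, and the $k$th entry grows in modulus. This contradicts maximality, so $\mathbf{BB}^H=\mathbf G$. Realizing $\mathbf B$ as $\mathbf{HT}$ keeps the total power received by each user and does not decrease its useful part. ∎

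## VI. Numerical example

The following example can be solved exactly. Let

$$\mathbf H=\begin{bmatrix}1&0&7/5\\0&1&7/5\end{bmatrix}.$$

By symmetry and concavity, the fairness and throughput relaxations below have solutions with $q_1=q_2=q$ and $p_1=p_2$. Let $\sqrt q\,[u_1,u_2]$ be the last row of $\mathbf T$ in (6), and let $p_3=q\kappa$. Then $u_1$ and $u_2$ have a common real part $x$, and

$$p_1=p_2=q\left(1-\tfrac{14}{5}x+\tfrac{49}{25}\kappa\right),\qquad\kappa\ge|u_1|^2+|u_2|^2\ge2x^2.$$

Under the ceilings $\mathbf p\le\mathbf 1$, the optimum is $q=2$, with $\mathbf p=[1,1,25/49]^T$. The third amplifier runs at about half power.

Under the flat constraint $\mathbf p=\mathbf 1$, we get $\frac{24}{25}\kappa=\frac{14}{5}x-1$. Together with $\kappa\ge2x^2$, this gives $5/8\le x\le5/6$, and hence $18/25\le q\le32/25$. The upper end is attained by the real precoder

$$\mathbf T=\frac1{\sqrt{50}}\begin{bmatrix}1&-7\\-7&1\\5&5\end{bmatrix}.$$

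Among precoders with $q_1=q_2$, the real ones attain only the two endpoints, while the complex ones attain the whole interval. For instance, $q=1$ is attained by $u_1=u_2=(7+i)/10$.

## VII. Conclusion

The relaxation of [1] remains tight under arbitrary constraints on the antenna powers, for all objectives over $\mathbb C$ and for nondecreasing objectives over $\mathbb R$. For a concave objective of this kind, flat ZF precoding is therefore a convex problem followed by an explicit recursion. Over $\mathbb C$, the number of beams needed by a network of clusters is governed by its most constrained cluster, and condition (12) is sharp.

Two questions remain. Our cluster and local search results use the complex field, and we do not claim real counterparts. Theorem 2 concerns smooth costs, and its extension to local optima under hard constraints is not addressed here.

## Appendix I
## Proof of Theorem 1

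For part 1, apply Lemma 3 with $r=K$ to a matrix $\mathbf R$ that attains $(\mathbf q,\mathbf p)$. Then $(\mathbf{HT})(\mathbf{HT})^H=\mathrm{diag}\{\mathbf q\}$. By Lemma 1, multiplying $\mathbf T$ on the right by a unitary matrix gives (1) without changing the antenna powers.

The other parts use the following lemma, which holds in both fields.

*Lemma 4:* Let $\mathbf R$ have the form (6) and diagonal $\mathbf p$. Let $S$ be the set of nonzero rows of $\mathbf Z$. If $\mathbf H_S$ has rank $K$, then $(\mathbf q+\delta\mathbf 1,\mathbf p)\in\mathcal S$ for some $\delta>0$.

*Proof:* Put $\mathbf G=\mathrm{diag}\{\mathbf q\}$. The set

$$\mathcal G=\{\mathbf{HR}'\mathbf H^H:\ \mathbf R'\succeq\mathbf 0,\ \mathbf p(\mathbf R')=\mathbf p\}$$

is convex and compact, and it contains $\mathbf G$. Suppose that it misses the ray $\{\mathbf G+\delta\mathbf I:\delta>0\}$. By separation, there is a nonzero Hermitian $\mathbf M$ such that

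$$\mathrm{Tr}\{\mathbf M(\mathbf G'-\mathbf G)\}\le\delta\,\mathrm{Tr}\{\mathbf M\},\qquad\forall\,\mathbf G'\in\mathcal G,\ \delta>0.$$

Hence $\mathrm{Tr}\{\mathbf M\}\ge0$, and $\mathrm{Tr}\{\mathbf M(\mathbf G'-\mathbf G)\}\le0$ on $\mathcal G$.

Given $\mathbf y\in\mathbb F^K$, choose $\mathbf x$ supported on $S$ with $\mathbf{Hx}=\mathbf y$. For small $\epsilon>0$, let $\mathbf D_\epsilon$ be diagonal, with entries $(1-\epsilon|x_n|^2/[\mathbf{ZZ}^H]_{n,n})^{1/2}$ on $S$ and ones elsewhere. The matrix

$$\mathbf R_\epsilon=\mathbf{TT}^H+\epsilon\,\mathbf{xx}^H+\mathbf D_\epsilon\mathbf{ZZ}^H\mathbf D_\epsilon$$

is positive semidefinite and has diagonal $\mathbf p$. Since $\mathbf{HZ}=\mathbf 0$, we have $\mathbf{HD}_\epsilon\mathbf Z=O(\epsilon)$, and so

$$\mathbf{HR}_\epsilon\mathbf H^H=\mathbf G+\epsilon\,\mathbf{yy}^H+O(\epsilon^2).$$

It follows that $\mathbf y^H\mathbf{My}\le0$ for all $\mathbf y$. Together with $\mathrm{Tr}\{\mathbf M\}\ge0$, this gives $\mathbf M=\mathbf 0$, a contradiction. ∎

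For part 2, take the largest $\delta\ge0$ with $(\mathbf q+\delta\mathbf 1,\mathbf p)\in\mathcal S$. It exists because $\mathcal G$ is compact. Decompose a corresponding covariance as in (6). If $\mathbf Z=\mathbf 0$, we are done. Otherwise, Lemma 4 and the maximality of $\delta$ show that $\mathbf H_S$ has rank at most $K-1$.

We can therefore apply the real case of Lemma 3, with $r=K$, to the channel $\mathbf H_S$ and the covariance $\mathbf T_S\mathbf T_S^H+\mathbf Z_S\mathbf Z_S^H$. It gives a real $|S|\times K$ matrix $\mathbf V$ whose squared row norms are $p_n$, $n\in S$. Since $\mathbf H_S\mathbf Z_S=\mathbf{HZ}=\mathbf 0$, it satisfies

$$(\mathbf H_S\mathbf V)(\mathbf H_S\mathbf V)^H=(\mathbf H_S\mathbf T_S)(\mathbf H_S\mathbf T_S)^H.$$

By Lemma 1, we may rotate $\mathbf V$ so that $\mathbf H_S\mathbf V=\mathbf H_S\mathbf T_S$. Replacing the rows $\mathbf T_S$ by $\mathbf V$ leaves $\mathbf{HT}$ unchanged. The other rows already have the required norms, because $\mathbf Z$ vanishes there.

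For part 3, let $\mathbf T_k$ be optimal. Put $\mathbf t_k=\mathbf T_k\mathbf h_k/\sqrt{q_k}$, or $\mathbf t_k=\mathbf 0$ if $q_k=0$. Each $\mathbf T_k-\mathbf t_k\mathbf t_k^H$ is positive semidefinite and is annihilated by $\mathbf H$. Writing their sum as $\mathbf{ZZ}^H$ gives a decomposition (6). A nonzero column of $\mathbf Z$ would be a null vector of $\mathbf H$, and so would have at least $K+1$ nonzero entries. Then $\mathbf H_S$ would have rank $K$, and Lemma 4 would contradict optimality. Hence $\mathbf Z=\mathbf 0$, and $\mathbf T_k=\mathbf t_k\mathbf t_k^H$ for all $k$. ∎

## Appendix II
## Proof of Theorem 2

Let $\boldsymbol\mu=\nabla_{\mathbf q}\varphi$ and $\boldsymbol\Lambda=\mathrm{diag}\{\nabla_{\mathbf p}\varphi\}$ at the given point. Varying $\mathbf U$ produces all perturbations $\mathbf T+\epsilon\mathbf W$ with $\mathbf{HW}=\mathbf 0$. These change $p_n$ by

$$2\epsilon\,\mathrm{Re}[\mathbf{WT}^H]_{n,n}+\epsilon^2[\mathbf{WW}^H]_{n,n}.$$

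The first order condition is $\mathrm{Re}\,\mathrm{Tr}\{\mathbf W^H\boldsymbol\Lambda\mathbf T\}=0$ for all such $\mathbf W$. Therefore

$$\boldsymbol\Lambda\mathbf T=\mathbf H^H\mathbf X\tag{15}$$

for some $K\times K$ matrix $\mathbf X$. The second order condition implies that $\mathrm{Tr}\{\mathbf W^H\boldsymbol\Lambda\mathbf W\}\ge0$ whenever

$$\mathbf{HW}=\mathbf 0,\qquad\mathrm{Re}[\mathbf{WT}^H]_{n,n}=0\quad\forall\,n.\tag{16}$$

*Lemma 5:* Let $\mathbf B=\mathbf{HT}$ be invertible, and let the real diagonal matrix $\boldsymbol\Lambda$ satisfy (15). If $\mathbf z^H\boldsymbol\Lambda\mathbf z<0$ for some null vector $\mathbf z$ of $\mathbf H$, then some complex $\mathbf W$ satisfies (16) and $\mathrm{Tr}\{\mathbf W^H\boldsymbol\Lambda\mathbf W\}<0$.

*Proof:* Let $J_+$, $J_-$ and $J_0$ index the positive, negative and zero diagonal entries $\lambda_n$. Write $\boldsymbol\Lambda=\boldsymbol\Lambda_+-\boldsymbol\Lambda_-$ for the corresponding splitting, and define

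$$s=\min\{\mathbf z^H\boldsymbol\Lambda_+\mathbf z:\ \mathbf{Hz}=\mathbf 0,\ \mathbf z^H\boldsymbol\Lambda_-\mathbf z=1\}.$$

The minimum is attained. Indeed, null vectors supported on $J_0$ affect neither form, and $\boldsymbol\Lambda_++\boldsymbol\Lambda_-$ is positive definite on their orthogonal complement within the null space. By assumption, $0\le s<1$. Let $\mathbf z$ be a minimizer.

*Case $s=0$.* Here $\mathbf z$ vanishes on $J_+$, and $z_m\ne0$ for some $m\in J_-$. The column $\mathbf g_m$ is thus a combination of other columns indexed outside $J_+$, and at most $K$ of them are needed. This gives a null vector $\mathbf x$ that vanishes on $J_+$, has $x_m\ne0$, and has at most $K+1$ nonzero entries. In particular, $\mathbf x^H\boldsymbol\Lambda\mathbf x<0$.

Consider the real linear equations $\mathrm{Re}(\bar x_n[\mathbf{Tu}]_n)=0$ in $\mathbf u\in\mathbb C^K$. By (15),

$$\sum_n\lambda_n\bar x_n[\mathbf{Tu}]_n=\mathbf x^H\mathbf H^H\mathbf{Xu}=0,$$

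so the $m$th equation follows from the others. At most $K$ equations remain in $2K$ real unknowns, and there is a solution $\mathbf u\ne\mathbf 0$. Take $\mathbf W=\mathbf{xu}^H$.

*Case $s>0$.* The matrix $\boldsymbol\Lambda'=\boldsymbol\Lambda_+-s\boldsymbol\Lambda_-$ is positive semidefinite on the null space of $\mathbf H$, and $\mathbf z^H\boldsymbol\Lambda'\mathbf z=0$. Hence $\boldsymbol\Lambda'\mathbf z=\mathbf H^H\mathbf y$ for some $\mathbf y$.

Let $\mathcal U$ be the span of $\mathbf g_n$, $n\in J_0$. The rows in $J_0$ of this identity and of (15) show that $\mathbf y$ and the range of $\mathbf X$ lie in $\mathcal U^\perp$. If $\mathbf{Xu}=\mathbf 0$, then $\mathbf{Tu}$ is supported on $J_0$, and so $\mathbf{Bu}\in\mathcal U$. Since $\mathbf B$ is invertible, the null space of $\mathbf X$ has dimension at most $\dim\mathcal U$. Counting dimensions, the range of $\mathbf X$ equals $\mathcal U^\perp$, and $\mathbf B$ maps the null space of $\mathbf X$ onto $\mathcal U$.

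Let $\mathbf C$ be diagonal, with entries $1/s$ on $J_-$ and ones elsewhere, so that $\boldsymbol\Lambda'\mathbf C=\boldsymbol\Lambda$. Choose $\mathbf u_1$ with $\mathbf{Xu}_1=\mathbf y$. Then $\boldsymbol\Lambda'(\mathbf{CTu}_1-\mathbf z)=\mathbf 0$. Thus $\mathbf{CTu}_1$ agrees with $\mathbf z$ outside $J_0$, and $\mathbf{HCTu}_1\in\mathcal U$. Choose $\mathbf u_0$ with $\mathbf{Xu}_0=\mathbf 0$ and $\mathbf{Bu}_0=-\mathbf{HCTu}_1$. The vector $\mathbf{CTu}_0=\mathbf{Tu}_0$ is supported on $J_0$.

With $\mathbf u=\mathbf u_0+\mathbf u_1$ and $\mathbf x=\mathbf{CTu}$, we obtain

$$\mathbf{Hx}=\mathbf 0,\qquad\mathbf x^H\boldsymbol\Lambda\mathbf x=\mathbf z^H\boldsymbol\Lambda\mathbf z=s-1<0.$$

In particular, $\mathbf u\ne\mathbf 0$. Take $\mathbf W=i\,\mathbf{xu}^H$. Then $[\mathbf{WT}^H]_{n,n}=i[\mathbf C]_{n,n}|[\mathbf{Tu}]_n|^2$ is imaginary.

In both cases (16) holds, and $\mathrm{Tr}\{\mathbf W^H\boldsymbol\Lambda\mathbf W\}=\|\mathbf u\|^2\,\mathbf x^H\boldsymbol\Lambda\mathbf x<0$. ∎

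By the lemma, $\boldsymbol\Lambda$ is positive semidefinite on the null space of $\mathbf H$. Let $\mathbf v_k$ be the columns of $\mathbf H^\dagger+\mathbf P_\perp\mathbf U$. Any other point has received powers $\mathbf q'$ and columns $\mathbf v_k+\mathbf d_k$ with $\mathbf{Hd}_k=\mathbf 0$. By (15), $\mathbf d_k^H\boldsymbol\Lambda\mathbf v_k=0$. The convexity of $\varphi$ now shows that the change in cost is at least

$$\sum_k(q_k'-q_k)(\mu_k+\mathbf v_k^H\boldsymbol\Lambda\mathbf v_k)+\sum_kq_k'\,\mathbf d_k^H\boldsymbol\Lambda\mathbf d_k.$$

The second sum is nonnegative. The first vanishes, either because $\mu_k+\mathbf v_k^H\boldsymbol\Lambda\mathbf v_k=\partial\psi/\partial q_k=0$, or because $\mathbf q$ is fixed. ∎

## Appendix III
## Proof of Proposition 2

If all components have at most $K$ vertices, take them as the clusters in Theorem 3.

Otherwise, $\Gamma$ contains a tree on a set $S$ of $K+1$ vertices. Let $\boldsymbol\Lambda$ be its $(K+1)\times(K+1)$ Laplacian. Then $\boldsymbol\Lambda\mathbf 1=\mathbf 0$ and $\gamma=\mathrm{Tr}\{\boldsymbol\Lambda\}/K>0$. Choose an orthonormal eigenbasis of $\boldsymbol\Lambda$ on $\mathbf 1^\perp$, and mix it by the unitary $K\times K$ Fourier matrix. This gives $\mathbf H_S$ with orthonormal rows such that $\mathbf H_S\mathbf 1=\mathbf 0$ and every diagonal entry of $\mathbf H_S\boldsymbol\Lambda\mathbf H_S^H$ equals $\gamma$. Let $\mathbf H$ vanish outside $S$. In the relaxation, $\mathbf R=\mathbf I$ attains $\mathbf q=\mathbf 1$.

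Consider a ZF precoder with measurements $\mathbf a(\mathbf I)$. By (1),

$$\mathbf T_S=\mathbf H_S^H\mathrm{diag}\{\sqrt{\mathbf q}\}+\mathbf 1\mathbf u^H$$

for some $\mathbf u$. The matrix $\boldsymbol\Lambda$ involves only measured entries, so

$$K\gamma=\mathrm{Tr}\{\boldsymbol\Lambda\mathbf T_S\mathbf T_S^H\}=\gamma\sum_kq_k.$$

Hence the fairness and the throughput of the precoder are at most their values at $\mathbf q=\mathbf 1$, with equality only if $\mathbf q=\mathbf 1$.

Suppose that $\mathbf q=\mathbf 1$. Using $\mathbf H_S^H\mathbf H_S=\mathbf I-\mathbf 1\mathbf 1^H/(K+1)$, we get

$$\mathbf T_S\mathbf T_S^H-\mathbf I=\mathbf x\mathbf 1^H+\mathbf 1\mathbf x^H,\qquad\mathbf x=\mathbf H_S^H\mathbf u+\tfrac12\left(\|\mathbf u\|^2-\tfrac1{K+1}\right)\mathbf 1.$$

The entries $x_m+\bar x_n$ of this matrix vanish on the diagonal and on the edges of the tree. The former makes $\mathbf x$ imaginary, and the latter then makes it constant. Thus $\mathbf T_S\mathbf T_S^H=\mathbf I$, which is impossible because $\mathbf T_S$ has $K+1$ rows and $K$ columns.

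Finally, the feasible precoders form a compact, possibly empty, set. The gap in the optimal values is therefore strict for both objectives. ∎
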